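# On Item Diversity and Gap-Free Context-Dependent Clustering of Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In context-dependent clustering of bandits, each of $n$ users has a linear payoff model in dimension $d$. Each item splits the users into its own groups of equal expected payoff, at most $m$ of them on average. The known guarantee needs a gap between groups, and takes effect only after every user has been learned in all $d$ directions. We show that item diversity makes both unnecessary. For every distribution of discrete items, and with no gap, we obtain regret $\tilde O(\sqrt{cT(md+n\,\mathrm{PD})})$ over $T$ rounds with lists of $c$ items. Here $\mathrm{PD}$ is the number of item features that can be guessed with about $m^2$ mistakes. For binary features of entropy at least $H$, two items per round and large $T$, the minimax regret is
$$\tilde\Theta\Big(\sqrt{T\big(md+n\min\{d,\;m^2+d-H\}\big)}\Big).$$
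A user therefore costs $m^2$ parameters, plus one for each bit of entropy that the items lack. The proof rests on a counting theorem of Littlewood–Offord type for dependent features. For uniform sign features we attain the minimax rate in polynomial time, even when users agree only approximately.

## 1 Introduction

A recommendation service typically describes its items by many features and sees each user only a few times. It cannot fit a separate model to every user, so it has to share feedback among them. The simplest approach assumes one fixed partition of the users. This is often too rigid, since two people may agree about one item and disagree about the next.

Gentile et al. (2017) proposed a model in which every item $x$ induces its own partition of the users into $m(x)$ clusters. For random items $X$, their CAB algorithm has regret
$$\tilde O\Big(d\sqrt{cT\,\mathbb E[m(X)]}+\frac{c\,n^2d^{3/2}}{\lambda^2\gamma^2}\Big).\tag{1}$$
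Here $\gamma$ is a gap between the payoffs of different clusters, and $\lambda$ is the smallest eigenvalue of $\mathbb E[XX^\top]$. They put forward $\mathbb E[m(X)]$ as a measure of statistical difficulty, and asked for a lower bound that would characterize the regret.

The second term of (1) pays for learning each user separately, in every direction, to accuracy about $\gamma$. The bound thus says nothing about the case that motivates collaborative filtering, where a user has far fewer interactions than there are features. One might suspect that nothing can be said. With one-hot items, each user may like or dislike each item independently. Then $m(x)\le 2$ for every item, and yet each user holds $d$ private bits.

In this paper we show that this obstruction comes from the items. The partitions induced by different items are linked by linearity. When the items are diverse, these links leave a user very little freedom once a few other users are fixed. Our results are as follows.

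- We define the *predictable dimension* $\mathrm{PD}$ of an item distribution. A population with $\mathbb E[m(X)]\le m$ can be described, to inverse polynomial accuracy, by $\tilde O(md+n\,\mathrm{PD})$ bits. The features may be arbitrarily dependent.
- We deduce regret $\tilde O(\sqrt{cT(md+n\,\mathrm{PD})})$, with no gap or eigenvalue condition. The item distribution enters only through an unlabeled sample. Users and lists may then be chosen by an adaptive adversary.
- For $c=2$ we prove matching lower bounds, up to logarithms, at every level of item entropy and for independent features of every frequency in $[1/d,1/2]$.
- For uniform sign features we give a polynomial-time algorithm. It also pays the optimal price when ties hold only approximately.

### 1.1 Related Work

Bandits with one hidden partition of the users were studied by Gentile et al. (2014) and Maillard and Mannor (2014). Li et al. (2025) weaken the conditions on contexts in that setting, but keep a gap. Gap-free bounds for a single partition and finitely many arms are due to Lee et al. (2023) and Lu and Zhang (2026). With a single partition, a user is described by $\log m$ bits by assumption. Li et al. (2016) let the partition depend on the item, for a finite catalog and under a gap. The closest work is that of Gentile et al. (2017), whose model we adopt. We know of no earlier gap-free guarantee for it that improves on learning the users separately.

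Xu and Bastani (2021), Pal et al. (2022) and Huang et al. (2023) *assume* that users are sparse perturbations of a shared vector or subspace. For uniform sign features, a structure of this kind turns out to *follow* from context-dependent clustering. For dependent features it need not hold.

On the combinatorial side, Erdős (1945) bounded the concentration of $z^\top X$ for uniform signs $X$. Ferber et al. (2021) counted, modulo a prime, the vectors $z$ with large concentration. Kupavskii and Weltge (2020) proved a trade-off between the sizes of two spanning sets whose inner products lie in $\{0,1\}$.

Our main technical debt is to Rao and Yehudayoff (2018), who treat $X$ uniform on a large subset of the cube. Our Lemma 2 adapts their Lemmas 10 and 11. In particular, the use of the power $1+\epsilon$ and the exposure of the two vectors in opposite orders are theirs. Their count concerns directions with two prescribed values per coordinate, and has a slack of $2^{\delta d}$ for constant $\delta$. We need arbitrary real coordinates, and such a slack would restore a per-user cost linear in $d$. We overcome both points using order shattering (Anstee et al., 2002) and reduction modulo primes. The final step, from regression to bandits, is that of Abe and Long (1999) and Foster and Rakhlin (2020).

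## 2 Notation and Preliminaries

User $i\in\{1,\dots,n\}$ has an unknown vector $u_i\in\mathbb R^d$ with $\|u_i\|\le1$. The *population* is the matrix $U\in\mathbb R^{n\times d}$ with these rows, and it is fixed in advance.

An *item* is a vector $x\in\mathbb Z^d$ with $\|x\|_\infty\le B$. Our bounds are logarithmic in $B$, so features of finite precision are covered by rescaling.

In round $t$ the learner receives a user $i_t$ and a list $C_t=\{x_{t,1},\dots,x_{t,c_t}\}$ with $c_t\le c$. It recommends some $\bar x_t\in C_t$, and observes a payoff $y_t\in[-1,1]$ with conditional mean $u_{i_t}^\top\bar x_t$. In particular, all items on offer have means in $[-1,1]$. The regret of the round is
$$r_t=\max_{x\in C_t}u_{i_t}^\top x-u_{i_t}^\top\bar x_t .$$

For a matrix $W$ over any field, let $m_W(x)$ be the number of distinct entries of $Wx$. Thus $m_U(x)$ is the number of clusters induced by $x$. Our only assumption on the population is that, for a random item $X$,
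$$\mathbb E[m_U(X)]\le m,\tag{2}$$
where $m\in\{2,\dots,n\}$ is known. The law of $X$ is unknown, and different clusters may have arbitrarily close payoffs.

We write $[d]=\{1,\dots,d\}$ and $\Lambda=\ln(2ndBT)$. The vectors $x_{<j}$ and $x_{>j}$ consist of the coordinates before and after $j$. The notations $O$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $\Lambda$.

## 3 The Tie Aggregation Algorithm

Algorithm 1 starts from $N=\lceil C_0\,md\,\Lambda\rceil$ *reference items* $x^{(1)},\dots,x^{(N)}$, where $C_0$ is a large absolute constant. These are independent copies of $X$, and no payoffs are needed for them.

> **Algorithm 1: Tie Aggregation for Bandits (TAB)**
>
> **Input:** the bound $m$, the horizon $T$, and the reference items.
>
> **Init:** Let $\mathcal W$ be the set of $W\in\mathbb R^{n\times d}$ such that $m_W(x^{(a)})\le16m$ for at least $7N/8$ indices $a$. Let $\mathcal F$ be a smallest $\frac1{TB\sqrt d}$-net, in Frobenius norm, of $\{W\in\mathcal W:\|W\|_F\le\sqrt n\}$. Give each $W\in\mathcal F$ weight 1. Set $\mathcal E=8\ln|\mathcal F|+1$ and $\rho=\sqrt{2cT/\mathcal E}$.
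>
> **For** $t=1,\dots,T$:
> 1. Receive $i_t$ and $C_t$. Let $f_W(k)$ be $w_{i_t}^\top x_{t,k}$ clipped to $[-1,1]$, where $w_i$ is row $i$ of $W$.
> 2. Let $\hat y_k$ be the weighted average of $f_W(k)$ over $W\in\mathcal F$, and let $\hat k$ maximize $\hat y_k$.
> 3. Set $q_k=1/(c+\rho(\hat y_{\hat k}-\hat y_k))$ for $k\ne\hat k$, and give $\hat k$ the remaining probability.
> 4. Draw $k_t\sim q$, recommend $x_{t,k_t}$, and observe $y_t$.
> 5. Multiply the weight of each $W$ by $\exp(-(f_W(k_t)-y_t)^2/8)$.

**Candidate Populations:** The set $\mathcal W$ consists of the populations with many ties on the reference items. Without a gap, noisy payoffs can never certify that two users are tied. TAB therefore keeps all feasible patterns of ties and does not try to estimate neighborhoods.

**Recommendations and Updates:** Steps 1–5 are exponential weights followed by inverse gap weighting. Since whole populations are reweighted, one user's feedback changes the predictions for the others. These steps are standard, and the work lies in showing that $\mathcal F$ is small. TAB is not computationally efficient.

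## 4 Regret Analysis

We first define our measure of item diversity. For $x$ in the support of $X$, let
$$\alpha_j(x)=1-\sum_v\mathbb P(X_j=v\mid X_{<j}=x_{<j})^2,\qquad \alpha_J(x)=\sum_{j\in J}\alpha_j(x).$$
Suppose we guess feature $j$ by drawing from its law given the preceding features. Then $\alpha_j(x)$ is the conditional probability of a wrong guess. The *predictable dimension* is
$$\mathrm{PD}(X,m)=\max\Big\{|J|\;:\;J\subseteq[d],\ \ \mathbb P\big(\alpha_J(X)\le m^2\big)\ge\tfrac12\Big\}.$$
It is the largest number of features that can typically be guessed with about $m^2$ mistakes in total. It lies between $\min\{d,m^2\}$ and $d$. TAB does not depend on the order of the features, so the best order may be used in the definition.

Our main result is the following. Proofs are in Appendix A.

**Theorem 1.** *Assume (2). For every sequence of users and lists, possibly chosen adaptively, TAB satisfies*
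$$\mathbb E\sum_{t=1}^Tr_t=O\Big(\sqrt{cT\Lambda\,\big(md+n\,\mathrm{PD}(X,m)\ln^2(2m)\big)}\Big).$$

The term $md$ is the cost of learning $m$ unrelated linear models, and it is paid once for the whole population. The second term replaces the $nd$ of independent learning. Up to logarithms, the average regret is small once $T\gg cmd$ and the average user has been seen $c\,\mathrm{PD}(X,m)$ times.

By comparison, $\lambda\le1/d$ in the normalization of (1). That bound is thus informative only after about $cnd^{7/2}/\gamma^2$ rounds per user. For a fixed gap and very long horizons, (1) can be the smaller of the two.

Theorem 1 follows from a statement about the geometry of the model.

**Theorem 2.** *Assume (2). There is a number $D=O(md+n\,\mathrm{PD}(X,m)\ln^2(2m))$ such that the following hold with probability at least $1-1/T$ over the reference items:*

1. *$U\in\mathcal W$;*
2. *$\mathcal W$ is a union of $e^{O(D\Lambda)}$ linear subspaces of dimension at most $D$.*

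The next lemma bounds the predictable dimension in three settings.

**Lemma 1.**

(a) *Let the features be binary. Suppose that, given the preceding features, each takes either value with probability at least $\beta$. Then $\mathrm{PD}(X,m)\le m^2/\beta$.*

(b) *Let the features be binary, and let $X$ have Shannon entropy at least $H$ bits. Then $\mathrm{PD}(X,m)\le2m^2+3(d-H)$.*

(c) *Let $X$ consist of any number of independent categorical attributes, each uniform on $\kappa$ values and coded by $\kappa-1$ indicators. Then $\mathrm{PD}(X,m)\le\kappa\max\{2m^2,16\ln\kappa\}$.*

Part (a) covers independent features of frequency $\beta\le1/2$. It also covers an arbitrary binary distribution whose bits are flipped independently with probability $\beta$. The bounds in (a) and (c) do not involve $d$.

When the lists are random, no separate sample is needed. We play arbitrarily for $N$ rounds and take the first item of each list as a reference item. This costs at most $2\min\{N,T\}\le2\sqrt{NT}$, which gives the following.

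**Corollary 1.** *Let the lists consist of independent copies of $X$, and assume (2). For any sequence of users, the expected regret can be made $\tilde O(\sqrt{cT(md+n\,\mathrm{PD}(X,m))})$.*

**Efficient learning and approximate ties.** For uniform sign features, (2) forces every user to differ from one of $2m$ centers in only $O(m^2)$ coordinates. Appendix B uses this to attain the same rate in polynomial time for $c=2$. If ties hold only within a tolerance $\eta$, the regret grows by $O(m\eta T)$, and the resulting rate is optimal.

## 5 Lower Bounds

In this section users are drawn uniformly and independently, and each list consists of two independent copies of $X$. The learner may know the law of $X$. Binary features may be coded by $\{0,1\}$ or by $\{-1,1\}$.

**Theorem 3.** *Let $d\ge2$, and let the features be independent and binary, with $\mathbb P(X_j=1)=\beta\in[1/d,1/2]$. Put $s_*=\min\{d,m^2/\beta\}$, and let $T\ge(md^2+ns_*^2)/\beta$. For every algorithm there is an instance satisfying (2) on which*
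$$\mathbb E\sum_{t=1}^Tr_t=\Omega\Big(\sqrt{T\big(md+ns_*/\ln(2n)\big)}\Big).$$

**Corollary 2.** *Let $d\ge2$ and $T\ge2nd^3$. For the features of Theorem 3, the minimax regret under (2) is*
$$\tilde\Theta\Big(\sqrt{T\big(md+n\min\{d,\,m^2/\beta\}\big)}\Big).$$
*Over all laws on $\{0,1\}^d$ with entropy at least $H\in[0,d]$, it is*
$$\tilde\Theta\Big(\sqrt{T\big(md+n\min\{d,\,m^2+d-H\}\big)}\Big).$$

Without a gap, then, the expected number of clusters does not determine the difficulty. Already for $m=2$, the cost of a user ranges from $\tilde O(1)$ to $\tilde\Omega(d)$ as the items vary.

The exponent in $m^2$ has a simple source. A sum of $s$ random signs typically falls among about $\sqrt s$ values. So $m$ clusters leave room for about $m^2$ private coordinates per user.

## 6 Conclusions and Open Questions

We have shown that context-dependent clustering supports collaboration without a gap, and long before any user can be learned alone. What it requires is that the item features be hard to predict from one another.

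Several questions remain. Our lower bounds concern two items per round, and we do not know when the factor $\sqrt c$ is necessary. The predictable dimension is tight for the classes in Corollary 2, but we do not claim that it is tight for each individual distribution. Finally, we obtain efficiency and tolerance to approximate ties only for uniform sign features.

## A Proofs

We first work over the field $\mathbb F_p$, for a prime $p>2B$. Reduction modulo $p$ is injective on items, so it does not change the quantities $\alpha_j$.

Say that a random vector $Z\in\mathbb F_p^d$ *branches on* $J\subseteq[d]$ if, for every $j\in J$ and every possible value of $Z_{>j}$, the conditional law of $Z_j$ is uniform on two distinct values. The two values may depend on $Z_{>j}$. Our first lemma shows that such a vector is rarely orthogonal to an unpredictable item.

**Lemma 2.** *Let $Z$ be independent of $X$ and branch on $J$. If $k\ge3$ and $p\ge\sqrt k$, then*
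$$\mathbb P\big(Z^\top X=0,\ \alpha_J(X)\ge k\big)\le\frac{32\ln k}{\sqrt k}.$$

*Proof.* Write $e(t)=e^{2\pi\mathrm it}$, and let $\|t\|_{\mathbb T}$ be the distance from $t$ to $\mathbb Z$. Put $\epsilon=1/\ln k$ and $G=\{x:\alpha_J(x)\ge k\}$.

*Step 1: a scalar inequality.* Let $\xi=|\xi|e(\varphi)$ be a bounded complex random variable, and let $\varphi'$ be an independent copy of $\varphi$. We claim that
$$|\mathbb E\xi|^{1+\epsilon}\le\exp\big(-\epsilon\,\mathbb E\|\varphi-\varphi'\|_{\mathbb T}^2\big)\;\mathbb E|\xi|^{1+\epsilon}.\tag{3}$$
Rotate $\xi$ so that $\mathbb E\xi\ge0$, and put $h=\max\{0,\cos2\pi\varphi\}\in[0,1]$. Then $\mathbb E\xi\le\mathbb E[|\xi|h]$. Hölder's inequality gives
$$(\mathbb E\xi)^{1+\epsilon}\le\mathbb E|\xi|^{1+\epsilon}\,\big(\mathbb Eh^{(1+\epsilon)/\epsilon}\big)^\epsilon\le\mathbb E|\xi|^{1+\epsilon}\,(\mathbb Eh)^\epsilon .$$
Now (3) follows from $h\le1-4\|\varphi\|_{\mathbb T}^2$ and $\mathbb E\|\varphi-\varphi'\|_{\mathbb T}^2\le4\,\mathbb E\|\varphi\|_{\mathbb T}^2$.

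*Step 2: exposing $X$ forwards.* For $\theta\in\mathbb F_p$ and $z\in\mathbb F_p^d$, define
$$F_j(x_{\le j})=\mathbb E\Big[\mathbf 1_G(X)\;e\Big(\frac\theta p\sum_{l>j}z_lX_l\Big)\,\Big|\,X_{\le j}=x_{\le j}\Big].$$
For $\theta$ uniform and independent of everything else, the probability in the lemma equals $\mathbb E_{\theta,Z}F_0$.

Write $F_j(x_{<j},a)=|F_j(x_{<j},a)|\,e(\phi_j(a))$, taking $\phi_j(a)=0$ when this number is zero. The phase $\phi_j$ depends on $z$ only through $z_{>j}$. Let $A,A'$ be independent draws of $X_j$ given $X_{<j}=x_{<j}$, and set
$$g_j=\mathbb E_{A,A'}\Big\|\frac{\theta z_j(A-A')}p+\phi_j(A)-\phi_j(A')\Big\|_{\mathbb T}^2 .$$
This is a function of $\theta$, $x_{<j}$ and $z_{\ge j}$.

We have $F_{j-1}=\mathbb E[e(\theta z_jX_j/p)F_j\mid x_{<j}]$. Hence (3) gives
$$|F_{j-1}|^{1+\epsilon}\le e^{-\epsilon g_j}\,\mathbb E\big[|F_j|^{1+\epsilon}\mid x_{<j}\big].$$
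Iterate this, use $F_d=\mathbf 1_G$, and drop the factors with $j\notin J$. With $V=\sum_{j\in J}g_j$, we get
$$|F_0|^{1+\epsilon}\le\mathbb E_X\big[\mathbf 1_G(X)\,e^{-\epsilon V}\big].\tag{4}$$

*Step 3: exposing $Z$ backwards.* Fix $\theta$ and $x$. For $j\in J$, let $\Delta_j\ne0$ be the difference of the two values that $Z_j$ can take given $Z_{>j}$. Put
$$b_j=\mathbb E_{A,A'}\|\theta\Delta_j(A-A')/p\|_{\mathbb T}^2\in[0,\tfrac14],\qquad S=\sum_{j\in J}b_j .$$
By the triangle inequality, $b_j$ is at most twice the sum of the two possible values of $g_j$. So one of these values is at least $b_j/4$. Since $(1+e^{-t})/2\le e^{-t/4}$ on $[0,1]$,
$$\mathbb E[e^{-\epsilon g_j}\mid Z_{>j}]\le e^{-\epsilon b_j/16}.$$
Here $b_j$ is determined by $Z_{>j}$, and $g_j$ by $Z_{\ge j}$. Iterated conditioning therefore gives $\mathbb E_Z\,e^{-\epsilon V+\epsilon S/16}\le1$. With $S_0=8\ln^2k$, it follows that
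$$\mathbb E_Z\,e^{-\epsilon V}\le\mathbb P_Z(S\le S_0)+e^{-\epsilon S_0/16}=\mathbb P_Z(S\le S_0)+k^{-1/2}.\tag{5}$$

*Step 4: averaging over $\theta$.* Fix $x\in G$ and a value of $Z$. Then $S$ is a weighted sum of terms $\|\theta a/p\|_{\mathbb T}^2$ with $a\ne0$. Neither the weights nor the elements $a$ depend on $\theta$, and the weights add up to $\alpha_J(x)\ge k$.

If $S\le S_0$, then at least half of the weight lies on terms with $\|\theta a/p\|_{\mathbb T}\le\sqrt{2S_0/k}=4\ln k/\sqrt k$. Each term satisfies this inequality with probability at most $8\ln k/\sqrt k+1/p$. By Markov's inequality,
$$\mathbb P_\theta(S\le S_0)\le\frac{16\ln k}{\sqrt k}+\frac2p .$$

Together with (4) and (5), this gives $\mathbb E|F_0|^{1+\epsilon}\le\psi$, where $\psi=19\ln k/\sqrt k$. Since $\psi\ge k^{-1/2}$,
$$\mathbb E|F_0|\le\psi^{1/(1+\epsilon)}\le k^{\epsilon/2}\psi=\sqrt e\,\psi\le\frac{32\ln k}{\sqrt k}.\qquad\square$$

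Every large set supports a vector that branches on many coordinates. This is a $p$-ary form of order shattering, and we include the proof.

**Lemma 3.** *If $\mathcal Z\subseteq\mathbb F_p^d$ and $|\mathcal Z|>(dp)^s$, then some random vector supported on $\mathcal Z$ branches on a set of size $s$.*

*Proof.* Call $J$ *free* for $\mathcal Z$ if some random vector supported on $\mathcal Z$ branches on $J$. We show by induction on $d$ that
$$|\mathcal Z|\le\sum_{J\text{ free}}(p-1)^{|J|}.$$
The case $d=0$ is clear. For $d\ge1$, split $\mathcal Z$ into slices according to the last coordinate, and apply the induction hypothesis to each slice.

Suppose $J\subseteq[d-1]$ is free for exactly $r\ge1$ slices, so that it contributes $r(p-1)^{|J|}$. Then $J$ is free for $\mathcal Z$. If $r\ge2$, an equal mixture over two slices shows that $J\cup\{d\}$ is also free. Since $r\le1+(p-1)$, these free sets account for the contribution of $J$. This completes the induction.

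Subsets of free sets are free. So if no free set has size $s$, the sum is at most $\sum_{l<s}(dp)^l\le(dp)^s$. $\square$

We can now count the users who usually agree with one of a few given users. For a large absolute constant $C_1$, set
$$K=128m,\qquad R=\lceil C_1\ln^2(2m)\rceil,\qquad k=Rm^2/6,\qquad s=R\,(\mathrm{PD}(X,m)+1).$$
We choose $C_1$ so that $k\ge3$ and $32K\ln k/\sqrt k<1/15$ for all $m$.

**Lemma 4.** *Let $p\ge\sqrt k$ and $v_1,\dots,v_K\in\mathbb F_p^d$. At most $(dp)^s$ vectors $z\in\mathbb F_p^d$ satisfy*
$$\mathbb P\big(z^\top X\in\{v_1^\top X,\dots,v_K^\top X\}\big)\ge\tfrac23 .\tag{6}$$

*Proof.* Suppose not. Lemma 3 gives a random vector $Z$, supported on solutions of (6), that branches on a set $J$ of size $s$. Take it independent of $X$.

Split $J$ into $R$ blocks of size $\mathrm{PD}(X,m)+1$. By the definition of $\mathrm{PD}$, each block $J'$ has $\alpha_{J'}(X)>m^2$ with probability greater than $1/2$. The fraction of blocks for which this happens thus has mean greater than $1/2$. It is therefore at least $1/6$ with probability at least $2/5$, and so $\mathbb P(\alpha_J(X)<k)\le3/5$.

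Each translate $Z-v_l$ also branches on $J$. Lemma 2 now gives the contradiction
$$\tfrac23\le\tfrac35+\sum_{l=1}^K\mathbb P\big((Z-v_l)^\top X=0,\ \alpha_J(X)\ge k\big)<\tfrac35+\tfrac1{15}=\tfrac23 .\qquad\square$$

**Proof of Theorem 2.** Let $Q=(2ndBN)^6$, let $\mathcal P$ be the set of primes in $(Q,2Q]$, and put $D=Kd+2ns$. Take $C_0$ large. Then all these primes exceed $\max\{2B,d,\sqrt k\}$, and $|\mathcal P|>\sqrt Q$ by the prime number theorem.

*Step 1: the good event.* By (2), $\mathbb P(m_U(X)>16m)\le1/16$. Hoeffding's inequality gives $\mathbb P(U\notin\mathcal W)\le e^{-N/128}$.

We also require the following for all $p\in\mathcal P$ and all $z,v_1,\dots,v_K\in\mathbb F_p^d$: the frequency of the event in (6) among the reference items exceeds its probability by at most $1/12$. By Hoeffding's inequality and a union bound, this fails with probability at most
$$Q\,(2Q)^{(K+1)d}\,e^{-N/72}.$$
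Since $\ln(2Q)=O(\Lambda\ln C_0)$, the two failure probabilities add up to at most $1/T$ when $C_0$ is large. From now on, assume that neither failure occurs.

*Step 2: counting modulo $p$.* Fix $p\in\mathcal P$, and define $\mathcal W_p\subseteq\mathbb F_p^{n\times d}$ by the same condition as $\mathcal W$. Take $W\in\mathcal W_p$, and let $I$ be the set of indices $a$ with $m_W(x^{(a)})\le16m$.

Select rows of $W$ one at a time, for as long as possible. A row may be selected if, for more than $N/8$ indices $a\in I$, its value on $x^{(a)}$ differs from the values of all rows selected so far. Each selection covers more than $N/8$ new pairs of an index in $I$ and a value. There are at most $16mN$ such pairs, so at most $K$ rows are selected. List them, with repetitions if necessary, as $v_1,\dots,v_K$.

Every row now agrees with some $v_l$ on each of at least $|I|-N/8\ge3N/4$ reference items. By Step 1, every row satisfies (6). Lemma 4 yields
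$$|\mathcal W_p|\le p^{Kd}(dp)^{ns}\le p^D.\tag{7}$$

*Step 3: the dimension over $\mathbb R$.* Consider the linear forms $W\mapsto(w_i-w_{i'})^\top x^{(a)}$, indexed by $(i,i',a)$. There are at most $L=n^2N$ of them. The *pattern* of a matrix is the set of indices whose forms vanish at it. Membership in $\mathcal W$ or $\mathcal W_p$ depends only on the pattern, and is preserved when the pattern grows.

For the pattern $\Pi$ of a matrix in $\mathcal W$, let $V_\Pi$ be the common real kernel of the forms in $\Pi$. Then $\mathcal W$ is the union of these subspaces. The common kernel of the same forms modulo $p$ lies in $\mathcal W_p$. Its dimension is at least $\dim V_\Pi$, because reduction cannot increase rank. By (7), $\dim V_\Pi\le D$.

*Step 4: the number of patterns.* Each form has integer coefficients and Euclidean norm at most $B\sqrt{2d}$. By Cramer's rule and Hadamard's inequality, $V_\Pi$ has an integer basis with entries at most $(B\sqrt{2d})^{nd}\le Q^{nd}$ in absolute value.

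No form outside $\Pi$ vanishes identically on $V_\Pi$. Combine the basis with independent coefficients, uniform in $\{0,\dots,L\}$. Each such form then vanishes with probability at most $1/(L+1)$. Hence some integer matrix $W'$ has pattern exactly $\Pi$ and entries at most $ndL\,Q^{nd}$ in absolute value.

The nonzero values of the forms at $W'$ are at most $2dB\cdot ndL\,Q^{nd}\le Q^{nd+1}$ in absolute value. So at most $L(nd+1)\le\sqrt Q$ primes in $\mathcal P$ divide any of them. For any other $p\in\mathcal P$, the reduction of $W'$ lies in $\mathcal W_p$ and has pattern $\Pi$. The number of patterns is therefore at most
$$\sum_{p\in\mathcal P}|\mathcal W_p|\le(2Q)^{D+1}=e^{O(D\Lambda)}.\qquad\square$$

**Proof of Theorem 1.** The failure event of Theorem 2 contributes at most 2 to the expected regret. Condition on reference items outside this event. Covering a ball in each subspace separately gives
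$$|\mathcal F|\le e^{O(D\Lambda)}\big(3TB\sqrt{nd}\big)^D,$$
so $\mathcal E=O(D\Lambda)$. Since $U\in\mathcal W$, some member of $\mathcal F$ predicts every mean payoff within $1/T$.

The square loss on $[-1,1]$ is $\frac18$-exp-concave. Hence the total loss of the weighted average exceeds that of any member of $\mathcal F$ by at most $8\ln|\mathcal F|$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). In round $t$, write $\mu_k=u_{i_t}^\top x_{t,k}$ and $\mathrm{err}_t=\sum_kq_k(\hat y_k-\mu_k)^2$. Taking expectations, the payoff variances cancel, and we obtain $\mathbb E\sum_t\mathrm{err}_t\le\mathcal E$.

Let $k^*$ maximize $\mu_k$. The conditional expectation of $r_t$ is
$$\sum_kq_k(\hat y_{\hat k}-\hat y_k)+\sum_kq_k(\hat y_k-\mu_k)+(\mu_{k^*}-\hat y_{k^*})-(\hat y_{\hat k}-\hat y_{k^*}).$$
The first three terms are bounded, respectively, by
$$\frac{c-1}\rho,\qquad\frac\rho2\,\mathrm{err}_t+\frac1{2\rho},\qquad\frac\rho2\,\mathrm{err}_t+\frac1{2\rho q_{k^*}}.$$
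Also $1/q_{k^*}\le c+\rho(\hat y_{\hat k}-\hat y_{k^*})$, which holds for $k^*=\hat k$ because $q_{\hat k}\ge1/c$. The total is thus at most $2c/\rho+\rho\,\mathrm{err}_t$. Summing over $t$ gives $2\sqrt{2cT\mathcal E}$. $\square$

**Proof of Lemma 1.** (a) We always have $\alpha_j\ge2\beta(1-\beta)\ge\beta$, so $\alpha_J\ge\beta|J|$.

(b) Let a feature have conditional law $(q,1-q)$, with entropy $h(q)$ bits. Pinsker's inequality gives
$$0\le\tfrac12-\alpha_j=\tfrac12(1-2q)^2\le(1-h(q))\ln2 .$$
By the chain rule for entropy, $\mathbb E\sum_j(\frac12-\alpha_j)\le(d-H)\ln2$. If $\mathbb P(\alpha_J\le m^2)\ge1/2$, the left side is at least $\frac12(|J|/2-m^2)$. The claim follows.

(c) Consider the indicator that is read when $r\in\{2,\dots,\kappa\}$ values of its attribute remain untested. Its $\alpha_j$ equals $\frac2r(1-\frac1r)$ with probability $r/\kappa$, and is zero otherwise. So $\mathbb E\alpha_j\ge1/\kappa$, and one attribute contributes at most $2\ln\kappa$ in total.

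By independence, $\alpha_J$ has mean $\mu\ge|J|/\kappa$ and variance at most $2\mu\ln\kappa$. If $|J|$ exceeds the stated bound, Chebyshev's inequality gives $\mathbb P(\alpha_J\le m^2)\le8\ln\kappa/\mu<1/2$. $\square$

We turn to the lower bounds, where $K$, $s$ and $\epsilon$ denote new parameters. In the setting of Theorem 3, let $a_l$ be the multiple of $e_{2l-1}-e_{2l}$ for which $\xi_l=a_l^\top X$ takes the values $-1,0,1$. The $\xi_l$ are independent and symmetric. Each is nonzero with probability $\nu=2\beta(1-\beta)\in[\beta,\frac12]$.

Split the users as evenly as possible into $K\le n$ groups, and let $s\le d/2$. For $\sigma\in\{-1,1\}^{K\times s}$, give every user in group $g$ the vector $\epsilon\sum_{l\le s}\sigma_{gl}a_l$. Let the payoffs take the values $\pm1$. Call this instance $U_\sigma$. The next lemma is a standard Assouad-type argument.

**Lemma 5.** *There is an absolute constant $c_0\in(0,\frac12]$ with the following property. Suppose $s\nu\ge1/3$ and $\epsilon\le\min\{1/(2s),\,c_0\sqrt{K/(\nu T)}\}$. Let $\Sigma$ contain at least $7/8$ of all arrays $\sigma$. Then every algorithm has expected regret $\Omega(T\epsilon\sqrt{s\nu})$ on some $U_\sigma$ with $\sigma\in\Sigma$.*

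*Proof.* The user vectors have norm at most 1, and all means lie in $[-\frac12,\frac12]$. Let $\Delta=\xi-\xi'$ be the difference between the two items of a round, and let $Y=\sigma_g^\top\Delta$ for the served group $g$. Then $r_t=\frac\epsilon2(|Y|-AY)$, where $A=\pm1$ records the learner's choice.

The law of $Y$ does not depend on $\sigma$. Its variance is $v=2s\nu\ge2/3$, and $\mathbb EY^4\le v+3v^2\le9v^2$. By Hölder's inequality, $\mu=\mathbb E|Y|\ge v^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt v/3$.

Flipping $\sigma_{gl}$ changes a mean by $2\epsilon|\xi_l|$, and only when group $g$ is served. That happens with probability at most $2/K$. The divergence between sign variables with means $a,b\in[-\frac12,\frac12]$ is at most $\frac43(a-b)^2$. So the divergence between the two laws of the history is at most
$$T\cdot\frac2K\cdot\frac{16}3\epsilon^2\cdot2\nu\le22c_0^2 .$$

Draw $\sigma$ uniformly, and let $\bar\sigma$ be its posterior mean before a given round. Then $\mathbb E|\bar\sigma_{gl}|$ is the total variation distance between the laws of the history given $\sigma_{gl}=1$ and given $\sigma_{gl}=-1$. By convexity and Pinsker's inequality, $\mathbb E\bar\sigma_{gl}^2\le\mathbb E|\bar\sigma_{gl}|\le4c_0$. The current user and items are independent of the past and of $\sigma$. Hence, for small $c_0$,
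$$\mathbb E[AY]\le\mathbb E|\bar\sigma_g^\top\Delta|\le\sqrt{4c_0v}\le\mu/2 .$$

The regret averaged over $\sigma$ is thus at least $T\epsilon\mu/4$. No array has expected regret above $T\epsilon\mu$, so those outside $\Sigma$ contribute at most $T\epsilon\mu/8$ to this average. $\square$

**Proof of Theorem 3.** We apply Lemma 5 twice with $\epsilon=c_0\sqrt{K/(\nu T)}$, which gives regret $\Omega(\sqrt{KsT})$. In both cases the condition on $T$ ensures that $\epsilon\le1/(2s)$.

First take $K=m$ and $s=\lfloor d/2\rfloor$, so that $s\nu\ge1/3$. Every $U_\sigma$ satisfies (2), and we obtain $\Omega(\sqrt{mdT})$.

Next take $K=n$, with
$$M=\max\Big\{1,\frac{(m-1)^2}{128\ln(2n)}\Big\},\qquad s=\min\{\lfloor d/2\rfloor,\lfloor M/\nu\rfloor\}.$$
Then $1/3\le s\nu\le M$, $s\le s_*$, and $s=\Omega(s_*/\ln(2n))$. It remains to check (2) for $7/8$ of the arrays.

For a given item, the integers $\sigma_i^\top\xi$ all have the same parity. Hence $m_{U_\sigma}(X)\le1+\max_i|\sigma_i^\top\xi|$. If $M=1$, this has mean at most $1+s\nu\le2$ for every $\sigma$. Otherwise, we use the sub-Gaussian maximal inequality, which gives
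$$\mathbb E_\sigma\mathbb E_X\max_i|\sigma_i^\top\xi|\le\sqrt{2s\nu\ln(2n)}.\tag{8}$$
The right side is at most $(m-1)/8$, and Markov's inequality finishes the proof. $\square$

**Proof of Corollary 2.** The upper bounds follow from Corollary 1 and Lemma 1. The first lower bound is Theorem 3.

For the second, the uniform distribution supplies the terms $md$ and $n\min\{d,m^2\}$. If $b=\lfloor d-H\rfloor\ge2$, consider also independent features, the first $b$ of frequency $1/b$ and the rest uniform. This law has entropy at least $d-b\ge H$. Apply Theorem 3 to users supported on the first $b$ features, for whom the other features are only independent noise. This gives $\tilde\Omega(\sqrt{nbT})$. The larger of the two bounds has the claimed order. $\square$

## B Polynomial Time and Approximate Ties

Here $X$ is uniform on $\{-1,1\}^d$, and users and lists are drawn as in Section 5. For $\eta\ge0$, let $m_U^\eta(x)$ be the least number of closed intervals of length $\eta$ that cover the entries of $Ux$. We replace (2) by the weaker condition
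$$\mathbb E[m_U^\eta(X)]\le m.\tag{9}$$

**Lemma 6.** *Under (9), there are at most $2m$ users, called centers, with the following property. Every $u_i$ equals the vector of some center, plus a vector with at most $16m^2$ nonzero entries, plus a vector of norm at most $12m\eta$.*

*Proof.* Repeatedly select a user whose value, with probability greater than $1/2$, is farther than $\eta$ from the values of all users selected earlier. For a given $x$, the selected users for whom this happens have values more than $\eta$ apart. There are at most $m_U^\eta(x)$ of them. Taking expectations, at most $2m$ users are selected.

Each user therefore differs from some center by a vector $z$ with $\mathbb P(|z^\top X|\le\eta)\ge1/(4m)$.

Suppose $s\ge1$ entries of $z$ exceed $\eta$ in absolute value. By Erdős (1945), their signed sum lies in a given interval of length $2\eta$ with probability at most $2^{-s}\binom s{\lfloor s/2\rfloor}\le s^{-1/2}$. So $s\le16m^2$.

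Suppose the remaining entries have norm $\zeta>0$. By the Berry–Esseen theorem, their signed sum lies in such an interval with probability at most $3\eta/\zeta$. So $\zeta\le12m\eta$. $\square$

The sparse part may have large entries, which would spoil a low-rank approximation. Algorithm 2 bounds their effect by mapping all entries to the unit circle.

> **Algorithm 2: Spectral estimation of phases**
>
> Start with $w_i=0$ for all $i$. In round $t$, recommend the item with the larger $w_{i_t}^\top x$, breaking ties at random. Draw a sign $\tilde y_t$ with mean $y_t$, and store $\tilde y_t\bar x_t$ for user $i_t$.
>
> When $t$ is a power of two, put $\tau=\lceil t/(2n)\rceil$, $\omega=1/(4\sqrt{\Lambda\tau})$ and $g(a)=(\cos\omega+\mathrm ia\sin\omega)^\tau$. If every user has at least $\tau$ stored vectors, do the following.
> 1. Let $\tilde u_i$ be the average of the first $\tau$ vectors of user $i$, and set $\Phi_{ij}=\exp(\mathrm i\omega\tau\tilde u_{ij})$.
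> 2. Let $\hat\Phi$ be a best approximation of $\Phi$ of rank at most $2m$, in Frobenius norm.
> 3. Among $a\in[-1,1]$ with $|a-\tilde u_{ij}|\le2\sqrt{\Lambda/\tau}$, let $w_{ij}$ minimize the angle between $g(a)$ and $\hat\Phi_{ij}$.

Step 3 has a closed form, because $\arg g(a)=\tau\arctan(a\tan\omega)$. The running time is dominated by $O(Td)$ operations and $O(\log T)$ singular value decompositions. The algorithm does not need to know $\eta$.

### B.1 Regret Analysis for Algorithm 2

**Theorem 4.** *Under (9), Algorithm 2 has expected regret*
$$O\Big(\min\Big\{\sqrt{ndT\Lambda},\ \ \Lambda\sqrt{T(md+m^2n)}+m\eta T\Big\}\Big).$$
*For $d\ge2$ and $T\ge4nd^2$, this is minimax optimal up to logarithmic factors.*

*Proof. The stored vectors.* Given the past and the user $i$, the recommended item has density
$$h(x)=2\,\mathbb P(w_i^\top X<w_i^\top x)+\mathbb P(w_i^\top X=w_i^\top x)$$
relative to the uniform law. By symmetry, $h(x)+h(-x)=2$. The stored vector $\xi$ therefore equals $x$ with probability
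$$2^{-d}\big(h(x)+h(-x)\big)\frac{1+u_i^\top x}2=2^{-d}(1+u_i^\top x),$$
whatever $w_i$ is. We may thus treat the users' stored vectors as independent i.i.d. sequences, independent of the arrivals. They satisfy $\mathbb E\xi_j=u_{ij}$, and $\mathbb E\xi_j\xi_l=0$ for $j\ne l$.

*The noise.* The matrix $\Gamma=\mathbb E\Phi$ has entries $g(u_{ij})$. For $j\ne l$,
$$\mathbb Ee^{\mathrm i\omega(\xi_j-\xi_l)}-\mathbb Ee^{\mathrm i\omega\xi_j}\,\mathbb Ee^{-\mathrm i\omega\xi_l}=-u_{ij}u_{il}\sin^2\omega .$$
Both terms on the left have modulus at most 1. Comparing their $\tau$-th powers, the covariance of $\Phi_{ij}$ and $\Phi_{il}$ has modulus at most $\tau\omega^2|u_{ij}u_{il}|\le|u_{ij}u_{il}|$.

So the rows of $\Phi-\Gamma$ are independent, have squared norm at most $4d$, and have covariance matrices of norm at most 2. For independent positive semidefinite $d\times d$ matrices $Y_i$ of norm at most $b$, we have $\mathbb E\|\sum Y_i\|\le(e-1)\|\sum\mathbb EY_i\|+b\ln d$ (Tropp, 2015, Theorem 5.1.1). Hence
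$$\mathbb E\|\Phi-\Gamma\|_{\rm op}^2\le4n+4d\ln d .$$

*The low-rank step.* Obtain $\Gamma_0$ from $\Gamma$ by replacing each row with the row of its center. Then $\Gamma_0$ has rank at most $2m$. On $[-1,1]$ we have $|g|\le1$ and $|g'|\le\tau\omega$. Lemma 6 therefore gives
$$\|\Gamma-\Gamma_0\|_F^2\le nm^2(64+144\eta^2\tau^2\omega^2).$$
Expanding $\|\hat\Phi-\Phi\|_F^2\le\|\Gamma_0-\Phi\|_F^2$, and using that $\hat\Phi-\Gamma_0$ has rank at most $4m$, we get
$$\|\hat\Phi-\Gamma_0\|_F\le4\sqrt m\,\|\Phi-\Gamma\|_{\rm op}+2\|\Gamma-\Gamma_0\|_F .$$
Consequently $\mathbb E\|\hat\Phi-\Gamma\|_F^2=O(md\Lambda+nm^2+nm^2\eta^2\tau^2\omega^2)$.

*Recovering the entries.* On $[-1,1]$ we have $|g|\ge\cos^\tau\omega\ge1/2$, and the derivative of $\arg g$ lies in $[\tau\omega/2,\,2\tau\omega]$. So $\arg g$ varies by at most $2<\pi$ on the interval in Step 3. By Hoeffding's inequality, that interval contains $u_{ij}$ except with probability $2e^{-2\Lambda}$.

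Suppose it does. The angle between $\Gamma_{ij}$ and $\hat\Phi_{ij}$ is at most $2\pi|\hat\Phi_{ij}-\Gamma_{ij}|$, with any convention if $\hat\Phi_{ij}=0$. By the choice of $w_{ij}$, the angle between $\Gamma_{ij}$ and $g(w_{ij})$ is at most twice that. Thus
$$|w_{ij}-u_{ij}|\le\min\Big\{4\sqrt{\Lambda/\tau},\ \frac{8\pi}{\tau\omega}\,|\hat\Phi_{ij}-\Gamma_{ij}|\Big\}.$$
The exceptional entries add only $O(T^{-2})$ to the expected total squared error. Using $(\tau\omega)^{-2}=16\Lambda/\tau$ and $n\tau\ge t/2$, we obtain
$$\frac1n\,\mathbb E\sum_i\|w_i-u_i\|^2=O\Big(\min\Big\{\frac{nd\Lambda}t,\ \frac{\Lambda^2(md+m^2n)}t+m^2\eta^2\Big\}\Big).\tag{10}$$

*The regret.* For $t\ge16n\Lambda$, a Chernoff bound shows that every user has $\tau$ stored vectors, except with probability $ne^{-t/(8n)}\le1/T$. In each of the next $t$ rounds, the regret is at most $|(u_i-w_i)^\top(x-x')|$ for a fresh user $i$ and fresh items $x,x'$. Its expectation is at most $\sqrt2$ times the square root of (10), plus $2/T$.

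The first $32n\Lambda$ rounds cost $O(\min\{T,n\Lambda\})=O(\sqrt{n\Lambda T})$. Summing over the powers of two proves the upper bound.

*Optimality.* Condition (2) implies (9). So Theorem 3 with $\beta=1/2$ supplies the terms $\sqrt{mdT}$ and $\sqrt{nT\min\{d,m^2\}}$, up to logarithms.

For the remaining term, apply Lemma 5 with $K=n$, $s=\lfloor d/2\rfloor$, $\nu=1/2$ and
$$\epsilon=\min\Big\{c_0\sqrt{\frac{2n}T},\ \frac{(m-1)\eta}{16\sqrt{d\ln(2n)}}\Big\}.$$
For $\eta>0$ we have $m^\eta_{U_\sigma}(X)\le1+2\epsilon\max_i|\sigma_i^\top\xi|/\eta$. By (8) and Markov's inequality, (9) holds for at least $7/8$ of the arrays. The regret is therefore $\Omega(\min\{\sqrt{ndT},\,m\eta T/\sqrt{\ln(2n)}\})$. The three lower bounds together match the upper bound. $\square$
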